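# OPTIMAL BIAS OF MATCHING UNDER ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

We consider the imputation of an unobserved potential outcome by a linear combination of at most $M$ outcomes from the opposite treatment group, with matches and weights chosen without using the outcomes. The regression functions are additive with Lipschitz components, the $p\ge2$ covariates have a density bounded above and away from zero on a cube, and overlap holds. For fixed $p$ and fixed odd $M$, we show that the minimax root mean squared bias per unit has exact order $n^{-2M/\{p(M+1)\}}$. Weights $\pm1$ attain this order, whereas nonnegative weights cannot improve on the nearest neighbor order $n^{-1/p}$. For all $1\le M\le n$, we also determine the smallest worst-case bias at a given unit up to a power of $\log n$. To that precision, it equals $n^{-1}\exp\sqrt{2\log(p-1)\log n}$ when the whole opposite group is used, so the univariate order $n^{-1}$ is unattainable for $p\ge3$. The construction for fixed $M$ reduces the matching term in cross-validated model averaging of treatment effects.

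## 1. INTRODUCTION

Comparing estimators of a conditional average treatment effect (CATE) is difficult because no individual is observed both with and without treatment. A patient who received a drug supplies no control outcome against which a predicted benefit can be checked. Matching fills this gap with the outcomes of a few individuals from the other group. It needs no fitted outcome model, which is attractive when outcome models are themselves being compared. It has been used for model selection by Rolling and Yang (2014), and for model combination by Rolling, Yang, and Velez (2019) and Zhao et al. (2024).

The price is a bias of order $n^{-1/p}$ per individual when there are $p$ continuous covariates (Abadie and Imbens, 2006). Li, Fei, Yang, and Zhang (2026) average additive spline estimators of the CATE, using a cross-validation criterion built from a bounded number $M$ of nearest neighbors. Their Lemma 1 bounds the vector of matching biases by $\|\boldsymbol b\|^2=O_p(n^{1-2/p})$. This bound is the source of their Condition 8(i) for asymptotic optimality, and of the term $n^{-2/p}$ in their Theorem 3. That term remains when the true regressions are additive, although such regressions can be estimated at a univariate rate (Stone, 1985). It is therefore natural to ask how much of the benefit of additivity matching can recover.

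In this article, we answer this question for additive Lipschitz regressions, a covariate density bounded above and away from zero, overlap, and matches and weights that do not depend on the outcomes. For fixed odd $M$, the minimax order of $\|\boldsymbol b\|^2$ is
$$n^{1-4M/\{p(M+1)\}}.$$
Thus, three signed matches improve $n^{1-2/p}$ to $n^{1-3/p}$, and no bounded number reaches $n^{1-4/p}$. We then let $M$ grow and find the smallest worst-case bias at a given unit, up to logarithmic factors. For $M=n^\gamma$ with $0<\gamma\le1$, it is $n^{-2/p-\gamma(1-2/p)+o(1)}$. When $p\ge3$, it exceeds $n^{-1}$ by more than any power of $\log n$ even if every observation is used.

Our results differ from earlier work in three respects. First, Armstrong and Kolesár (2021) show that a single match is optimal for average effects over the full Lipschitz class when the Lipschitz constant is large. Viel, Truquet, and Yamane (2025) obtain smaller biases for averaged matching estimators under further smoothness and geometric conditions. Our gain comes from additivity alone and holds unit by unit. Second, Cytrynbaum (2026) proves a curse of dimensionality for matched-pair experiments even under linear models, and exploits additivity by balancing the whole sample. We take the assignment as given and cover the range from one match to the whole sample. The last case is a problem of recovery from random points, studied for unstructured Lipschitz classes by Hinrichs et al. (2019).

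Third, the problem is related to even covers in hypergraphs. With $N$ vertices and edges of size $p$, a dependency modulo two among about $M$ edges appears at $n\approx N(N/M)^{p/2-1}$ edges, up to logarithms (Feige, Kim, and Ofek, 2006; Feige, 2008; Naor and Verstraëte, 2008; Bandeira et al., 2026; Schmidhuber and Hastings, 2026). Solving for $1/N$ gives our polynomial rate for growing $M$. These results do not imply our bounds. A dependency useful for matching must hold over the reals and involve a prescribed unit. Its errors accumulate with the total absolute weight, and a lower bound must allow weights of arbitrary sizes. The factor $\exp\sqrt{2\log(p-1)\log n}$ arises from an unavoidable growth of that total weight.

Section 2 gives the framework and Section 3 constructs the matches. Section 4 states the asymptotic results, and Section 5 concludes. All proofs are in the Appendix.

## 2. MODEL FRAMEWORK

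Let $\{\boldsymbol U_i,T_i,Y_i\}_{i=1}^n$ be independent and identically distributed, with covariates $\boldsymbol U_i=(U_{i1},\ldots,U_{ip})'$, treatment $T_i\in\{0,1\}$, and
$$Y_i=\mu_{T_i}(\boldsymbol U_i)+\varepsilon_i,\qquad \mathrm E(\varepsilon_i\mid \boldsymbol U_i,T_i)=0.$$
Under unconfounded assignment, $\Delta=\mu_1-\mu_0$ is the CATE. The dimension $p\ge2$ is fixed. Define
$$\mathcal F=\Big\{\boldsymbol u\mapsto\sum_{k=1}^pf_k(u_k):\ |f_k(s)-f_k(t)|\le|s-t|\text{ for all }k,s,t\Big\}.$$

**Condition 1.** $\boldsymbol U$ takes values in $[0,1]^p$ and has a density there that is bounded above and away from zero. Moreover, $\eta\le \mathrm P(T=1\mid\boldsymbol U)\le1-\eta$ for some $\eta>0$.

**Condition 2.** $\mu_0,\mu_1\in\mathcal F$, and $\mathrm E(\varepsilon^2\mid\boldsymbol U,T)\le\sigma^2<\infty$.

Condition 1 requires neither independent coordinates nor smoothness of the density or the propensity score. The Lipschitz constant one in Condition 2 is a normalization.

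An *$M$-match scheme* is a real matrix $\boldsymbol W=(w_{ij})$ determined by the covariates, the treatments, and possibly independent randomization. Each row sums to one and has at most $M$ nonzero entries, and $w_{ij}=0$ if $T_i=T_j$. The scheme produces the surrogate effects
$$\hat\tau_i=(2T_i-1)\Big(Y_i-\sum_jw_{ij}Y_j\Big)=\Delta(\boldsymbol U_i)+b_i+\zeta_i,$$
where $\zeta_i=(2T_i-1)(\varepsilon_i-\sum_jw_{ij}\varepsilon_j)$ and
$$b_i=(2T_i-1)\Big\{\mu_{1-T_i}(\boldsymbol U_i)-\sum_jw_{ij}\mu_{1-T_i}(\boldsymbol U_j)\Big\}.$$

We use two measures of bias. The first is $\|\boldsymbol b\|^2=\sum_ib_i^2$, in which one pair of regression functions serves for all units and all samples. The second is the worst-case bias at a unit, given the covariates:
$$B_i(\boldsymbol w)=\sup_{\mu\in\mathcal F}\Big|\mu(\boldsymbol U_i)-\sum_jw_j\mu(\boldsymbol U_j)\Big|,\qquad B^*_{n,M}=\inf_{\boldsymbol w}B_1(\boldsymbol w).$$
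The infimum is over all admissible first rows. On the exponentially unlikely event that a group is empty, the biases are defined as zero.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[N]=\{1,\ldots,N\}$. Throughout,
$$m=\lceil M/2\rceil,\qquad \alpha_M=\frac{2m-1}{pm}.$$
Thus, $\alpha_M=\alpha_{M+1}=2M/\{p(M+1)\}$ for odd $M$.

## 3. SIGNED MATCHING AND THE WEIGHT CHOICE CRITERION

### 3.1. Matching Estimator

Suppose first that $p=2$. If unit $i$ and units $j_1,j_2,j_3$ lie near consecutive corners of a rectangle with sides parallel to the axes, then $Y_{j_1}-Y_{j_2}+Y_{j_3}$ is nearly unbiased for the missing mean outcome of $i$. The rectangle may be large, so there are many triples to choose from. Signed configurations that annihilate additive functions are classical in approximation theory (Diliberto and Straus, 1951). We need ones that occur as readily as possible in a random sample.

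Define $p$ pairings $E_1,\ldots,E_p$ of the integers modulo $2m$. In $\lfloor p/2\rfloor$ of them, each even $v$ is paired with $v+1$. In another $\lfloor p/2\rfloor$, it is paired with $v-1$. If $p$ is odd, $E_p$ pairs it with $v+3$. We call the resulting multigraph with $pm$ edges the *template*.

A *placement* for unit $i$ is a list $j_0=i,j_1,\ldots,j_{2m-1}$, where $j_1,\ldots,j_{2m-1}$ are distinct units of the opposite group. Its *width* is
$$\max_{k}\ \max_{\{v,v'\}\in E_k}|U_{j_vk}-U_{j_{v'}k}|.$$
*Template matching* takes a placement of smallest width $H_i$ and imputes
$$Y_{j_1}-Y_{j_2}+Y_{j_3}-\cdots+Y_{j_{2m-1}}.$$
If the opposite group is too small, any single match is used. Each edge joins terms of opposite signs, so
$$B_i\le pmH_i.\tag{1}$$
For $M=1$, this is nearest neighbor matching in the maximum norm. In general, the conditional variance of $\zeta_i$ is at most $2m\sigma^2$.

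### 3.2. Weight Choice Criterion

Let $\boldsymbol\Delta=(\Delta(\boldsymbol U_1),\ldots,\Delta(\boldsymbol U_n))'$. For candidate $k\in[K_n]$, let $\hat{\boldsymbol\Delta}^{(k)}$ and $\tilde{\boldsymbol\Delta}^{(k)}$ be its full-sample and leave-block-out estimators of $\boldsymbol\Delta$. For $\boldsymbol\omega$ in the unit simplex $\mathcal W$, denote their weighted averages by $\hat{\boldsymbol\Delta}(\boldsymbol\omega)$ and $\tilde{\boldsymbol\Delta}(\boldsymbol\omega)$. Following Li et al. (2026), put
$$\hat{\boldsymbol\omega}\in\arg\min_{\boldsymbol\omega\in\mathcal W}\|\hat{\boldsymbol\tau}-\tilde{\boldsymbol\Delta}(\boldsymbol\omega)\|^2,\qquad L_n(\boldsymbol\omega)=\|\hat{\boldsymbol\Delta}(\boldsymbol\omega)-\boldsymbol\Delta\|^2.\tag{2}$$
The only change is that $\hat{\boldsymbol\tau}$ now comes from template matching.

## 4. ASYMPTOTIC PROPERTIES

### 4.1. A Fixed Number of Matches

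There are about $n^{2m-1}$ placements, and each has width at most $h$ with probability of order $h^{pm}$. This suggests $H_i\approx n^{-\alpha_M}$. The count is reliable only if no part of the template is harder to place than the whole, a balance condition familiar from random graphs (Spencer, 1990).

**LEMMA 1.** *Every nonempty set of $s$ template vertices spans at most $(s-1)/\alpha_M$ edges.*

**THEOREM 1.** *Suppose that Condition 1 holds and $M$ is fixed. There are constants $c,C>0$ such that the following statements hold for all large $n$.*

*(i) Every $M$-match scheme satisfies*
$$\sup_{\mu_0,\mu_1\in\mathcal F}\mathrm P\big(\|\boldsymbol b\|^2\ge cn^{1-2\alpha_M}\big)\ge c.$$

*(ii) If the weights are nonnegative, (i) holds with $n^{1-2/p}$ in place of $n^{1-2\alpha_M}$.*

*(iii) Template matching satisfies $\mathrm E\sup_{\mu_0,\mu_1\in\mathcal F}\|\boldsymbol b\|^2\le Cn^{1-2\alpha_M}$.*

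Theorem 1 shows exactly how far Lemma 1 of Li et al. (2026) can be improved under additivity, and that any improvement requires negative weights. The lower bounds hold for every design satisfying Condition 1, and already when the treatment effect is zero.

**Remark 1.** The proof also gives $\sup_{\mu_0,\mu_1\in\mathcal F}\mathrm E\|\boldsymbol b\|^2\ge cM^{-5}n^{1-4/p}$ for all $M\le n$, with $c$ independent of $M$. Hence $n^{o(1)}$ matches cannot improve on the exponent $1-4/p$.

### 4.2. A Diverging Number of Matches

Define
$$r_{n,M}=n^{-\alpha_M}M^{-(1-2/p)},\qquad 
\rho_{n,M}=\frac1n\exp\sqrt{\log^2(nr_{n,M})+2\log(p-1)\log n}.$$

**THEOREM 2.** *Under Condition 1, there is a constant $A$ depending only on $p$ such that, for every sequence $1\le M=M_n\le n$,*
$$\mathrm P\Big\{\rho_{n,M}(\log n)^{-A}\le B^*_{n,M}\le\rho_{n,M}(\log n)^{A}\Big\}\to1.$$

If $p=2$, or if $M\le n^\gamma$ for some $\gamma<1$, then $\rho_{n,M}$ has the order of $r_{n,M}$. Table 1 lists the main cases.

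**Table 1.** Smallest worst-case bias at a unit, up to powers of $\log n$

| Number of matches | $B^*_{n,M}$ |
|---|---|
| $1$ or $2$ | $n^{-1/p}$ |
| $3$ or $4$ | $n^{-3/(2p)}$ |
| $\log n$ | $n^{-2/p}$ |
| $n^\gamma$, $0<\gamma<1$ | $n^{-2/p-\gamma(1-2/p)}$ |
| Unrestricted | $n^{-1}\exp\sqrt{2\log(p-1)\log n}$ |

The last row can be understood as follows. A match that cancels one coordinate of the target introduces $p-1$ other coordinates, which must be cancelled in turn. The total absolute weight is multiplied by $p-1$ in each round, so each round needs closer matches than the one before. The process can end only when the weight is spread over enough of the sample.

**Remark 2.** For a linear functional on a convex symmetric class, with finitely many exact linear observations, a linear rule has the smallest worst-case error among all rules (Smolyak's lemma; see Bakhvalov, 1971). The lower bound in Theorem 2 therefore applies to nonlinear rules based on the noiseless values at the matches. The last row of Table 1 is the worst-case error of recovering an additive Lipschitz function at a random point from its exact values on a random sample.

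### 4.3. Consequences for Model Averaging

**Condition 3.** The vectors $\tilde{\boldsymbol\Delta}^{(k)}$ lie in a subspace $V\subset\mathbb R^n$ that is determined by the covariates and treatments and has dimension at most $d_n$.

For spline candidates with nonrandom knots and $J$ fixed blocks, $d_n$ can be taken as $J$ times the total number of regressors. Let $g_n=\max_k\|\hat{\boldsymbol\Delta}^{(k)}-\tilde{\boldsymbol\Delta}^{(k)}\|$.

**THEOREM 3.** *Under Conditions 1–3 and for fixed $M$, the weights in (2) satisfy*
$$L_n(\hat{\boldsymbol\omega})^{1/2}\le\inf_{\boldsymbol\omega\in\mathcal W}L_n(\boldsymbol\omega)^{1/2}+2g_n+O_p\big\{n^{1/2-\alpha_M}+d_n^{1/2}(\log n)^{2m}\big\}.$$
*In particular, $L_n(\hat{\boldsymbol\omega})/\inf_{\mathcal W} L_n\to1$ in probability if*
$$\frac{n^{1-2\alpha_M}+d_n(\log n)^{4m}+g_n^2}{\inf_{\mathcal W}L_n}\to0\quad\text{in probability}.$$

The matching term $n^{1-2/p}$ of Li et al. (2026) is thus replaced by $n^{1-2\alpha_M}$ when the truth is additive. The candidates may still be misspecified, for instance by omitting covariates. With $p=5$, as in their first simulation design, the term falls from $n^{3/5}$ to $n^{2/5}$ with three matches and to $n^{1/3}$ with five.

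Template matching uses distant units and can be badly biased if additivity fails. Most of its gain in the exponent is available without this risk. Split the opposite group by index into three parts of nearly equal size, and let $j$ be the nearest neighbor of $i$ in the first. For each $k$, choose $a_k$ in the second part and $a_k'$ in the third to minimize
$$G_k=\max\Big\{|U_{a_kk}-U_{ik}|,\ |U_{a'_kk}-U_{jk}|,\ \max_{l\ne k}|U_{a_kl}-U_{a'_kl}|\Big\}.$$
Then impute $Y_j+\sum_k(Y_{a_k}-Y_{a'_k})$.

**PROPOSITION 1.** *Under Condition 1, this $(2p+1)$-match scheme satisfies $\mathrm E\|\boldsymbol b\|^2=O(n^{1-2/p})$ for arbitrary Lipschitz $\mu_0,\mu_1$. If $\mu_0,\mu_1\in\mathcal F$, it satisfies $\mathrm E\|\boldsymbol b\|^2=O(n^{1-4/(p+1)})$.*

## 5. CONCLUSION

This article determines how much outcome-free matching can gain from an additive Lipschitz structure under Condition 1. A bounded number of signed matches can nearly double the nearest neighbor exponent. Any larger exponent requires polynomially many matches. For $p\ge3$, the worst-case bias at a unit remains above the univariate order even with the whole sample.

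The lower bounds concern the bias of imputation. They are not lower bounds on the loss of every CATE estimator, and the bounds for restricted $M$ do not cover matching on scores learned from outcomes. The logarithmic factors in Theorem 2, the rates for smoother components, and fast algorithms for large templates remain open.

## APPENDIX: PROOFS

We condition on the treatments and assume that each group has at least $\eta n/2$ units. The complementary event has exponentially small probability, and the biases of the schemes in Theorem 1(iii) and Proposition 1 are bounded on it. Conditionally, the covariates are independent, and identically distributed within groups. Their densities lie between constants $c_0>0$ and $C_0\ge1$, and there are almost surely no ties.

When considering one unit, we label it $0$ and label the opposite group $1,\ldots,\bar n$. Put $z_0=1$ and $z_j=-w_j$. For a signed measure $\nu$, let $\|\nu\|_{\mathcal F}=\sup_{\mu\in\mathcal F}|\int\mu\,d\nu|$. Then
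$$B=B_0(\boldsymbol w)=\Big\|\sum_jz_j\delta_{\boldsymbol U_j}\Big\|_{\mathcal F}.$$
We abbreviate $r=r_{n,M}$ and $\rho=\rho_{n,M}$. Unless $M$ is declared fixed, $c$ and $C$ depend only on $p$ and the bounds in Condition 1. "With high probability" means with probability tending to one.

### A.1. Lemmas for the Lower Bounds

For a set $S$ of units and $h>0$, sort the values in each coordinate and cut at every gap longer than $h$. Call the pieces *clusters*. Let $c_h(S)$ be the number of uncut gaps, summed over the coordinates. Thus, $p|S|-c_h(S)$ is the total number of clusters.

Let $\mathcal E_h$ be the event that every $S\ni0$ satisfies
$$c_h(S)<p|S|/2\ \text{ if }|S|\le2m,\qquad c_h(S)<p(m+1)\ \text{ if }|S|=2m+1.$$

**LEMMA A.1.** *(i) If $h=\epsilon r$, then $\mathrm P(\mathcal E_h^c)\le C\epsilon$.*

*(ii) For $\theta\ge1$ and $\bar s\ge1$, the probability that some $S$ with $|S|\le\bar s$ has $c_h(S)>\theta|S|$ is at most $Cnh(\bar sh)^{\theta-1}$.*

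**Proof.** For a fixed set of size $s$ and real $q\ge0$,
$$\mathrm P\{c_h(S)\ge q\}\le(2^pC_0)^s(sh)^q.\tag{A.1}$$
This is trivial if $sh\ge1$. Otherwise, the coordinates and upper ends of $\lceil q\rceil$ short gaps can be chosen in at most $2^{ps}$ ways, and their lower ends in at most $s^{\lceil q\rceil}$ ways. In each coordinate the chosen gaps form disjoint paths. The corresponding set of covariate values therefore has volume at most $h^{\lceil q\rceil}$, which proves (A.1).

At most $C^sn^{s-1}s^{-s}$ sets of size $s$ contain $0$, and
$$h^{p/2}=\epsilon^{p/2}n^{-1+1/(2m)}M^{1-p/2}.$$
Size one cannot violate $\mathcal E_h$. A size $2\le s\le2m$ contributes at most
$$\big(Cn^{1-1/s}s^{p/2-1}h^{p/2}\big)^s\le(C\epsilon^{p/2})^s.$$
Since $m+1\le2m$, the size $s=2m+1$ contributes at most
$$\big(Cn^{1-1/(m+1)}s^{p/2-1}h^{p/2}\big)^{2m+2}\le(C\epsilon^{p/2})^{2m+2}.$$
Summing proves (i) for small $\epsilon$, and it is trivial otherwise. For (ii), size $s\le\bar s$ contributes at most $\{C(n/s)(sh)^\theta\}^s\le\{Cnh(\bar sh)^{\theta-1}\}^s$, and we sum in the same way. ∎

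The next two lemmas use an ordering device from the analysis of expander matrices by Berinde et al. (2008). Order the units by decreasing $|z_j|$, breaking ties by index. For $j\in S$, say that $(j,k)$ *leads in $S$* if no earlier unit of $S$ has its $k$th coordinate within $h$ of $U_{jk}$. Define
$$I_{jk}=\{i:|U_{ik}-U_{jk}|<h/2\},\qquad d_{jk}=\Big|\sum_iz_i\big(1-2|U_{ik}-U_{jk}|/h\big)_+\Big|.$$

Leading values in one coordinate are more than $h$ apart, so their windows $I_{jk}$ are disjoint. A signed sum of the corresponding tents $(h/2-|u_k-U_{jk}|)_+$ belongs to $\mathcal F$. Hence
$$\sum_{(j,k)\text{ leading in }S}d_{jk}\le2B/h.\tag{A.2}$$
Also, the first unit of every cluster of $S_t=\{j\in S:|z_j|>t\}$ leads in $S$. Therefore
$$\#\{(j,k):j\in S_t,\ (j,k)\text{ does not lead in }S\}\le c_h(S_t).\tag{A.3}$$

**LEMMA A.2.** *Let $\boldsymbol w$ have at most $M$ nonzero entries, and let $S$ be the support of $\boldsymbol z$. Put*
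$$\bar z_j=\min(|z_j|,1),\qquad a_{jk}=\Big(\bar z_j-\sum_{i\in I_{jk}\setminus\{j\}}\bar z_i\Big)_+.$$
*On $\mathcal E_h$, the sum of $a_{jk}$ over the pairs leading in $S$ is at least $1/(2p)$, and $B\ge h/(4p)$.*

**Proof.** The windows are disjoint, and each contains only one leading value. By (A.3),
$$\sum_{\text{leading}}a_{jk}\ge\sum_{\text{leading}}\bar z_j-\sum_{\text{not leading}}\bar z_j\ge\int_0^1\{p|S_t|-2c_h(S_t)\}\,dt.$$
For $t<1$, the set $S_t$ contains $0$. The integrand is an integer, so on $\mathcal E_h$ it is at least $1$ if $|S_t|\le2m$, and at least $2-p$ if $|S_t|=2m+1$.

Let $t_0=\min_{j\in S}\bar z_j$ if $|S|=2m+1$, and $t_0=0$ otherwise. The integral is at least $1-(p-1)t_0$, which suffices if $t_0\le1/(2p)$. If $t_0>1/(2p)$, then $|S|=2m+1$ and $c_h(S)<p(m+1)$. Some coordinate thus has at least $m+1$ clusters, one of which is a singleton. That pair leads and has $a_{jk}\ge t_0$.

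Finally, if $a_{jk}>0$, all other units in $I_{jk}$ have $|z_i|=\bar z_i<1$. Hence $d_{jk}\ge a_{jk}$, and (A.2) gives the bound on $B$. ∎

Write $z(S)=\sum_{j\in S}|z_j|$.

**LEMMA A.3.** *Let $S\subset S'$ be subsets of the support of $\boldsymbol z$. Suppose that $S'$ contains every unit of the support that belongs to some $I_{jk}$ with $j\in S$. If $c_h(S'')\le\theta|S''|$ for all $S''\subset S'$, then*
$$(p-\theta)z(S)\le\theta z(S')+2B/h.$$

**Proof.** Let $Q(S)$ be the sum of $|z_j|$ over the pairs $(j,k)$, $j\in S$, that do not lead in $S$. Integrating (A.3) gives $Q(S)\le\theta z(S)$, and likewise $Q(S')\le\theta z(S')$.

Suppose that $(j,k)$ leads in $S$. The units of $S'\cap I_{jk}$ are within $h$ of one another in coordinate $k$, so only the first of them can lead in $S'$ in that coordinate. The others have total absolute weight at least $|z_j|-d_{jk}$. This follows from the definition of $d_{jk}$ if $j$ is the first, and otherwise $j$ is itself among them. Summing over the disjoint windows and using (A.2), we obtain
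$$Q(S')\ge pz(S)-Q(S)-2B/h.\qquad∎$$

### A.2. Lemmas for the Upper Bounds

**Proof of Lemma 1.** If $\partial$ edges leave a set $S$ of size $s$, then $S$ spans $(ps-\partial)/2$ edges. The claim is equivalent to
$$\partial\ge p(2m-s)/(2m-1).$$
It is immediate for $s=2m$ or $m=1$, and it holds whenever $\partial\ge p$.

For $m\ge2$, the template contains $\lfloor p/2\rfloor$ copies of the cycle of length $2m$. A proper subset therefore has $\partial\ge2\lfloor p/2\rfloor$, and has $\partial\ge4\lfloor p/2\rfloor\ge p$ unless it is an arc.

It remains to consider odd $p$ and a proper arc that no edge of $E_p$ leaves. If $m\ge3$, the chords $\{v,v+3\}$ and $\{v+2,v+5\}$ cross for every even $v$. They must then both lie in the arc or both in its complement. All vertices would be on the same side, which is impossible. If $m=2$, then $s=2$ and $\partial=p-1\ge2p/3$. ∎

We use the following form of the threshold theorem of Frankston et al. (2021).

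**LEMMA A.4.** *There is a universal constant $K_0$ with the following property. Let $\mathcal A$ be a random nonempty subset of a finite set $X$, of size at most $L$, where $L\ge2$. Suppose that $\mathrm P(S\subset\mathcal A)\le q^{|S|}$ for all $S\subset X$. Retain the elements of $X$ independently, each with probability at least $K_0q\log L$. With probability at least $1/2$, the retained set contains a possible value of $\mathcal A$.*

This also follows from Theorem 1.1 of Park and Pham (2024). If every value of $\mathcal A$ contains a member of a family $\mathcal G$, then $\sum_{S\in\mathcal G}q^{|S|}\ge1$, so the expectation threshold is at most $q$.

Call points $\boldsymbol\xi_1,\ldots,\boldsymbol\xi_\ell\in[0,1]^p$ *$\Lambda$-scattered* if, in each coordinate, every interval of length $1/\ell$ contains at most $\Lambda$ of them. In the next lemma, $m$ is any positive integer and $\alpha=(2m-1)/(pm)$.

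**LEMMA A.5.** *There is a constant $C_1=C_1(p,c_0)$ with the following property. Fix $\ell$ points that are $\Lambda$-scattered, and take an independent and identically distributed sample of size $n'$ with density at least $c_0$. Suppose that*
$$\chi=C_1m\ell\Lambda^p\log(2m\ell)/n'\le1.$$
*With probability at least $1/4$, some measure $\nu$ with masses $\pm1$ at $(2m-1)\ell$ distinct sample points satisfies*
$$\Big\|\sum_{a=1}^\ell\delta_{\boldsymbol\xi_a}-\nu\Big\|_{\mathcal F}\le2pm\chi^\alpha.$$
*For $\ell=1$, it can be taken to come from a placement of width at most $2\chi^\alpha$.*

**Proof.** Divide $[0,1]$ into $N=\lfloor\ell\chi^{-\alpha}\rfloor\ge\ell$ equal intervals, labeled by $[N]$. Let $X=[N]^p\times[Z]$, where the last component is an auxiliary mark and $Z$ is sufficiently large.

Give each nonzero template vertex $\ell$ slots, and give each edge of $E_k$ a list of $\ell$ labels. If the edge contains $0$, its list consists of the labels of $\xi_{1k},\ldots,\xi_{\ell k}$. Otherwise, its list is a uniformly random $\ell$-subset of $[N]$. At each nonzero endpoint, distribute the list to the slots by a uniformly random bijection. This defines their $k$th labels. Finally, give the slots uniformly random distinct marks. All these choices are independent. The slots now define a random set $\mathcal A\subset X$ of size $(2m-1)\ell$.

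Fix $S\subset X$ of size $s$. Its elements can be assigned to distinct slots in at most $(2m\ell)^s$ ways. Consider an assignment with $s_v$ elements at vertex $v$, and put $s_0=\infty$. We bound the probability that the assigned slots receive the required values, using $L(L-1)\cdots(L-t+1)\ge(L/e)^t$.

- The marks are correct with probability at most $(e/Z)^s$.
- For an edge $\{0,v\}$, the labels are correct with probability at most $(e\Lambda/\ell)^{s_v}$.
- For any other edge $\{u,v\}$ with $s_u\ge s_v$, the probability is at most $(e/N)^{s_u}(e/\ell)^{s_v}$. To see this, expose the labels at $u$ first.

The product of these bounds is at most
$$(e/Z)^s(e\Lambda/N)^{ps}(N/\ell)^{\sum_{\{u,v\}}\min(s_u,s_v)}.$$
The last exponent is the sum over integers $t\ge1$ of the number of edges spanned by $\{v:s_v\ge t\}$. Each such set contains $0$, so Lemma 1 bounds the sum by $s/\alpha$. Since $(N/\ell)^{1/\alpha}\le1/\chi$, we have $\mathrm P(S\subset\mathcal A)\le q^s$ with
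$$q=\frac{2e^{p+1}m\ell\Lambda^p}{\chi ZN^p}=\frac{2e^{p+1}n'}{C_1ZN^p\log(2m\ell)}.$$

Extend the sample to an infinite sequence, attach independent uniform marks, and keep an initial segment whose length is Poisson with mean $n'/4$. The elements of $X$ are then occupied independently. For large $Z$, each is occupied with probability at least $c_0n'/(8ZN^p)$. If $C_1\ge16e^{p+1}K_0/c_0$, Lemma A.4 shows that some value of $\mathcal A$ is fully occupied with probability at least $1/2$. The Poisson length exceeds $n'$ with probability at most $1/4$.

Choose an occupying point for each slot, and give it mass $(-1)^{v+1}$, where $v$ is the vertex of the slot. In every coordinate, the $2m\ell$ signed terms of $\sum_a\delta_{\boldsymbol\xi_a}-\nu$ form $m\ell$ pairs with opposite signs and equal labels. The norm is therefore at most $pm\ell/N\le2pm\chi^\alpha$. For $\ell=1$, the width is at most $1/N\le2\chi^\alpha$. ∎

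### A.3. Proof of Theorem 1

(i) Take $h=\epsilon r$, with a constant $\epsilon$ for which $\mathrm P(\mathcal E_h)\ge1/2$. Let $\mu_0=\mu_1=\mu$, where
$$\mu(\boldsymbol u)=\sum_{k=1}^p\sum_{l\in\mathbb Z}\sigma_{kl}\big(h/4-|u_k-\vartheta-lh/2|\big)_+.$$
Here $\vartheta$ is uniform on $[0,h/2]$ and the $\sigma_{kl}$ are random signs. All are independent of one another and of the covariates, treatments, and scheme. Every realization belongs to $\mathcal F$.

Put $\kappa=1/\{2p^2(M+1)\}$. On $\mathcal E_h$, Lemma A.2 supplies a pair with $a_{jk}\ge\kappa$. With conditional probability $\kappa/2$, a tent in coordinate $k$ has its center within $\kappa h/8$ of $U_{jk}$. That tent vanishes at all units outside $I_{jk}$. The coefficient of its sign in the bias then has absolute value at least
$$\frac h4\Big\{(1-\kappa/2)|z_j|-\sum_{i\in I_{jk}\setminus\{j\}}|z_i|\Big\}\ge\frac{\kappa h}8.$$
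Given all other signs, at least one of its two values makes the absolute bias this large. Thus, $\mathrm P(|b_i|\ge\kappa h/8)\ge\kappa/8$ for every unit $i$.

The proportion of units with $|b_i|\ge\kappa h/8$ is consequently at least $\kappa/16$ with probability at least $\kappa/16$. Average over the treatments and bound the average over $\mu$ by the supremum. This proves (i). It also gives $\sup\mathrm E\|\boldsymbol b\|^2\ge c\kappa^3nr^2$, which proves Remark 1.

(ii) Take $h=\epsilon n^{-1/p}$ with $\epsilon$ small. With probability at least $1/2$, every opposite unit differs from unit $0$ by more than $h$ in some coordinate. Some match has weight at least $1/M$. For the corresponding coordinate $k$, nonnegativity gives $a_{0k}\ge1/M\ge\kappa$. The argument in (i) now applies.

(iii) Split the opposite group into $t$ blocks of size $\lfloor\bar n/t\rfloor$. Applying Lemma A.5 to each with $\ell=\Lambda=1$ gives, for fixed $M$,
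$$\mathrm P\{H_i>C(t/n)^{\alpha_M}\}\le(3/4)^t,\qquad t=1,2,\ldots.\tag{A.4}$$
When the blocks are too small for the lemma, (A.4) holds because $H_i\le1$. Hence $\mathrm EH_i^2\le Cn^{-2\alpha_M}$, and (1) completes the proof. ∎

### A.4. Proof of Theorem 2

Throughout, $n$ is large. Put
$$\lambda=\log(p-1),\qquad y=\log(nr)=\Big(1-\frac2p\Big)\log\frac nM+\frac{\log n}{pm}\ge0,\qquad x=\sqrt{y^2+2\lambda\log n}.$$
Then $\rho=e^x/n\ge r$ and $x-y\le\sqrt{2\lambda\log n}$.

**Lower bound.** Lemmas A.1(i) and A.2 give $B^*_{n,M}\ge r/(4p\log n)$ with high probability. This suffices if $x\le y+3\log\log n$. That case includes $p=2$. It also includes $p\ge3$ with $M\le\sqrt n$, since then $x-y\le\lambda\log n/y\le C$. We may therefore assume that $p\ge3$, $M>\sqrt n$, and $x>y+3\log\log n$. None of the high-probability events below depends on $\boldsymbol w$.

*Step 1: A small bias limits the total weight.* Take $h=r/\log n$, $\theta=p/2-1/\log n$, and $\bar s=M+1$. Since $n^{1/(2m)}\le C$ and $\bar sh\ge1/n$,
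$$nh(\bar sh)^{\theta-1}=nh^{p/2}\bar s^{\,p/2-1}(\bar sh)^{-1/\log n}\le C(\log n)^{-p/2}.$$
Apply Lemma A.1(ii), and then Lemma A.3 with both sets equal to the support of $\boldsymbol z$. With high probability, every admissible $\boldsymbol w$ satisfies
$$\sum_j|z_j|\le B(\log n)^2/r.\tag{A.5}$$

*Step 2: A small bias forces the weight to grow.* Let $t_i=x-\lambda i$, and let $R$ be the largest integer with $t_R\ge y+3\log\log n$. Then $0\le R\le C\sqrt{\log n}$.

By Chernoff's inequality and a union bound over a grid, the following holds with high probability for some constant $C_2\ge1$. In each coordinate, every interval of length $g\ge(\log n)^2/n$ contains at most $C_2ng/p$ units.

Put $h_i=e^{t_i}/(C_2n)$ and $S^0=\{0\}$. For $1\le i\le R$, let $S^i$ consist of the units in the support that lie within $h_i/2$ of a member of $S^{i-1}$ in some coordinate. Then $|S^i|\le\bar s_i=\exp(t_1+\cdots+t_i)$. Comparison with an integral gives
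$$\log\bar s_i\le\frac{x^2-t_i^2}{2\lambda}=\log n-\frac{t_i^2-y^2}{2\lambda}.$$
Since $y\ge0$ and $t_i-y\ge8\lambda$,
$$-\log(\bar s_ih_i)\ge\frac{t_i^2-y^2}{2\lambda}-t_i\ge\frac{t_i(t_i-y)}{4\lambda}.$$

Set $\kappa_i=8\lambda/(t_i-y)\le1$, so that $nh_i(\bar s_ih_i)^{\kappa_i}\le e^{-t_i}\le(\log n)^{-3}$. By Lemma A.1(ii), with high probability Lemma A.3 applies for all $i\le R$ with $h=h_i$ and $\theta=1+\kappa_i$. Using $p-1\ge2$, we obtain
$$z(S^{i-1})\le\frac{1+\kappa_i}{p-1-\kappa_i}\Big\{z(S^i)+\frac{2B}{h_i}\Big\}\le\frac{e^{2\kappa_i}}{p-1}\Big\{z(S^i)+\frac{2B}{h_i}\Big\}.\tag{A.6}$$

*Step 3: Combining the bounds.* We have $t_i-y\ge\lambda(R-i+1)$, so
$$\exp\Big(2\sum_{i=1}^R\kappa_i\Big)\le C(R+1)^{16}\le C(\log n)^8.$$
Moreover, $(p-1)^ih_i=\rho/C_2$, and the maximality of $R$ gives $(p-1)^Rr\ge c\rho/(\log n)^3$. Iterating (A.6) from $z(S^0)=1$ and using (A.5) yields
$$1\le C(\log n)^8\Big\{\frac{B(\log n)^2}{(p-1)^Rr}+\frac{RB}{\rho}\Big\}\le\frac{C(\log n)^{13}B}{\rho}.$$
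This proves the lower bound.

**Upper bound.** Let $\Lambda=\lceil\log n\rceil$, and write $\lesssim$ for an inequality up to a power of $\log n$ depending only on $p$. Form $2\Lambda$ blocks of size $n'=\lfloor\bar n/(2\Lambda)\rfloor$ from the opposite group. Reserve $\Lambda$ of them for independent attempts at Lemma A.5. With high probability, at least one attempt succeeds.

Suppose first that $p=2$ or $M\le\Lambda^{p+5}$. Apply that lemma to the single point $\boldsymbol U_0$, with template parameter $\min(m,\Lambda)$. Since $n^{1/\Lambda}\le e$, it gives $B^*_{n,M}\lesssim n^{-\alpha_M}\lesssim r\le\rho$.

Now let $p\ge3$ and $M>\Lambda^{p+5}$, and put $\ell^*=M/\Lambda^{p+4}$.

*Step 1: Spreading the weight.* Let $\nu$ be the uniform distribution on $\ell$ points that are $\Lambda$-scattered. Let $D$ be a positive integer with $\ell'=(p-1)D\ell\le\ell^*$. Using $p$ fresh blocks, we construct a measure $\psi$ on $pD\ell$ sample points and a uniform distribution $\nu'$ on $\ell'$ points that are $\Lambda$-scattered, such that
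$$\|\nu-\psi+(p-1)\nu'\|_{\mathcal F}\le CD\Lambda^2/n.\tag{A.7}$$
The construction fails with probability $O(n^{-1})$.

Divide $[0,1]$ into $N=\lfloor c_0n'/(32D\Lambda)\rfloor\ge\ell$ equal intervals. By Chernoff's inequality, except with probability $O(n^{-3})$, every interval contains the $k$th coordinates of at least $D\Lambda$ points of block $k$, for every $k$. We can then assign to each atom of $\nu$ its own $D$ points of block $k$ that share its interval in coordinate $k$. Make this assignment by inspecting only the $k$th coordinates in block $k$. Let $\psi$ put mass $1/(D\ell)$ on each selected point.

For each $k$, list the $k$th coordinates of the $\ell'$ points selected from the other $p-1$ blocks. Given the inspected coordinates, the entries of this list are independent, with densities at most $C_0/c_0$. Any interval of length $1/\ell'$ in $[0,1]$ lies in one of $\ell'$ fixed intervals of length $2/\ell'$. Each of these contains more than $\Lambda$ entries with probability at most $(C/\Lambda)^\Lambda=o(n^{-2})$.

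Combine the $p$ lists in any order into $\ell'$ points, and let $\nu'$ be uniform on them. These need not be sample points. The $k$th marginal of $\psi-(p-1)\nu'$ is obtained from that of $\nu$ by moving mass a distance at most $1/N$. The norm in (A.7) is thus at most $p/N$, as required.

*Step 2: Iteration.* Start with $\nu_0=\delta_{\boldsymbol U_0}$ and $\ell_0=1$. As long as $\ell_i\le\ell^*/\{2(p-1)\}$, apply Step 1 with
$$D_i=\min\Big\{\lceil e^{x-\lambda i}\rceil,\ \Big\lfloor\frac{\ell^*}{(p-1)\ell_i}\Big\rfloor\Big\}$$
to obtain $\psi_i$, $\nu_{i+1}$, and $\ell_{i+1}$. If the second entry attains the minimum, then $\ell_{i+1}>\ell^*/2$ and the iteration stops.

The number $R$ of steps is at most $R_0=\lceil(x-y)/\lambda\rceil$. Otherwise, the first entry would be used in each of the first $R_0$ steps, giving the contradiction
$$\log\ell_{R_0}\ge\sum_{i=0}^{R_0-1}(x-\lambda i)\ge\frac{x^2-y^2}{2\lambda}=\log n.$$
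Hence $pR\le\Lambda$, so there are enough blocks, and all steps succeed with high probability. For $i<R$ we have $x-\lambda i\ge0$, and so $(p-1)^iD_i\le2e^x$. Telescoping (A.7) gives
$$\Big\|\delta_{\boldsymbol U_0}-\sum_{i=0}^{R-1}(1-p)^i\psi_i-(1-p)^R\nu_R\Big\|_{\mathcal F}\lesssim\rho.\tag{A.8}$$

*Step 3: Cancelling the remainder.* We have $c\ell^*\le\ell_R\le\ell^*$. Apply Lemma A.5 to the atoms of $\nu_R$, with template parameter $\Lambda$ and the reserved blocks. Here $\chi\le C\ell^*\Lambda^{p+3}/n\le M/n\le1$. After division by $\ell_R$, we obtain a measure $\psi_R$ on at most $2\Lambda\ell^*$ sample points with
$$\|\nu_R-\psi_R\|_{\mathcal F}\le\frac{2p\Lambda}{\ell_R}\Big(\frac Mn\Big)^{2/p-1/(p\Lambda)}\lesssim r.$$
Since $(p-1)^Rr\le(p-1)\rho$, (A.8) shows that $\sum_{i=0}^R(1-p)^i\psi_i$ has worst-case bias $\lesssim\rho$. Its total mass is one, because $\mathcal F$ contains all constants and the bias is finite. The $\ell_i$ increase geometrically, so it uses at most $(4+2\Lambda)\ell^*\le M$ units. ∎

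### A.5. Proof of Theorem 3

We first bound the number of times a unit is used as a match. By (A.4) with $t=\lceil7\log n\rceil$, with high probability all widths are at most $h=C(\log n/n)^{\alpha_M}$. Unit $j$ is then used at most $\Gamma_j$ times, where $\Gamma_j$ counts the ordered lists of $2m$ distinct units that contain $j$ and have width at most $h$.

Expand $\mathrm E\Gamma_j^t$ as a sum over $t$ lists. Expose $\boldsymbol U_j$ first, and then the covariates of the lists one at a time. Suppose that $s\ge1$ positions of the next list hold units already exposed. There are at most $(2mt+1)^{2m}$ choices of these positions and units, and at most $n^{2m-s}$ choices for the rest.

By Lemma 1, at least $pm-(s-1)/\alpha_M=(2m-s)/\alpha_M$ edges meet a new unit. Each coordinate of a new unit occurs in exactly one edge. The conditional probability of width at most $h$ is therefore at most $Ch^{(2m-s)/\alpha_M}$. It follows that
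$$\mathrm E\Gamma_j^t\le\{C(t\log n)^{2m}\}^t.$$
Markov's inequality with $t=\lceil\log n\rceil$ and a union bound give $\max_j\Gamma_j=O_p\{(\log n)^{4m}\}$. The squared spectral norm is at most the product of the largest absolute row and column sums. Hence $\|\boldsymbol W\|=O_p\{(\log n)^{2m}\}$.

Let $P_V$ be the orthogonal projection onto $V$. Given the covariates and treatments, the mean of $\|P_V\boldsymbol\zeta\|^2$ is at most $\sigma^2d_n(1+\|\boldsymbol W\|)^2$. Thus, $\|P_V\boldsymbol\zeta\|=O_p\{d_n^{1/2}(\log n)^{2m}\}$.

Let $\Pi$ be the projection onto the convex hull of the $\tilde{\boldsymbol\Delta}^{(k)}$. It is nonexpansive, $\Pi=\Pi\circ P_V$, and $\tilde{\boldsymbol\Delta}(\hat{\boldsymbol\omega})=\Pi\hat{\boldsymbol\tau}$. Therefore
$$\|\tilde{\boldsymbol\Delta}(\hat{\boldsymbol\omega})-\boldsymbol\Delta\|\le\inf_{\boldsymbol\omega\in\mathcal W}\|\tilde{\boldsymbol\Delta}(\boldsymbol\omega)-\boldsymbol\Delta\|+\|\boldsymbol b\|+\|P_V\boldsymbol\zeta\|.$$
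Replacing $\tilde{\boldsymbol\Delta}$ by $\hat{\boldsymbol\Delta}$ on both sides costs at most $2g_n$. Theorem 1(iii) bounds $\|\boldsymbol b\|$. ∎

### A.6. Proof of Proposition 1

Condition on $\boldsymbol U_i$ and the first part, and divide each axis into $N\ge n^{1/p}$ equal intervals. Replace the other two parts by independent Poisson samples of mean size $\bar n/8$. They can be coupled as subsamples except with probability $Ce^{-cn}$.

For each of the $N^{p-1}$ cells in the coordinates other than $k$, consider two boxes over that cell. The first uses the interval of $U_{ik}$ and the second uses that of $U_{jk}$. With probability at least $c(n/N^p)^2$, the second part occupies the first box and the third part occupies the second. These events are independent across cells. Hence
$$\mathrm P(G_k>1/N)\le\exp(-cn^2/N^{p+1})+Ce^{-cn}.$$
At $N=\lceil n^{1/p}\rceil$, this is at most $C\exp(-cn^{1-1/p})$. Since $G_k\le1$, integration gives $\mathrm EG_k^2\le Cn^{-4/(p+1)}$. Similarly, $\mathrm P(\|\boldsymbol U_i-\boldsymbol U_j\|>t)\le e^{-cnt^p}$ gives $\mathrm E\|\boldsymbol U_i-\boldsymbol U_j\|^2\le Cn^{-2/p}$.

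For $\mu\in\mathcal F$, the difference $\mu(\boldsymbol U_{a_k})-\mu(\boldsymbol U_{a'_k})$ is within $(p+1)G_k$ of $f_k(U_{ik})-f_k(U_{jk})$. Thus, $|b_i|\le(p+1)\sum_kG_k$. For a general Lipschitz function, the triangle inequality bounds $|b_i|$ by a constant multiple of $\|\boldsymbol U_i-\boldsymbol U_j\|+\sum_kG_k$. Squaring, taking expectations, and summing over $i$ proves both claims. ∎
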